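\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{An elementary convergence proof for the alternating direction method of
multipliers in penalized zero-variance discriminant analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the alternating direction method of multipliers proposed by Ames and Hong
for $\ell_1$-penalized eigenproblems. Their main theorem states that, under a condition
on the multipliers and a lower bound on the penalty parameter, the iterates converge to
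a stationary point. We give a short proof of this theorem, including convergence of the
entire primal-dual sequence. Earlier proofs of such a conclusion rest on the
Kurdyka--{\L}ojasiewicz theorem for semialgebraic functions. We replace that theorem
with half a page of linear algebra, by showing that a quadratic bound on the objective
gap holds away from a finite set of points and that no bound is needed near these
points. The proof covers the optimal range of penalty parameters, and it applies to
sparse principal component analysis.
\end{abstract}

\section{Introduction}

A common way to obtain interpretable directions from high dimensional data is to add an
$\ell_1$-penalty to an eigenproblem. In the sparse zero-variance discriminant analysis
of Ames and Hong~\cite{AH}, this leads to the nonconvex program
\begin{equation}\label{eq:prob}
  \min_{x\in\R^d,\;y\in\R^p}
  \left\{-\half x^TAx+\gamma\rho(y):\ \|y\|\le1,\ Mx=y\right\},
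  \qquad \rho(y)=\sum_{i=1}^p\sigma_i|y_i|.
\end{equation}
Here $\|\cdot\|$ is the Euclidean or spectral norm, and the weights
$\gamma,\sigma_1,\dots,\sigma_p$ are nonnegative. In the application, $A=N^TBN$ and
$M=DN$, where $B$ is the between-class covariance matrix, the columns of $N$ are an
orthonormal basis of the null space of the within-class covariance matrix, and $D$ is
orthogonal. We will assume only that $A$ is symmetric and that $M^TM=I$.

Ames and Hong apply the \emph{alternating direction method of multipliers} (ADMM) to
\eqref{eq:prob}, and their main result \cite[Theorem~3.1]{AH} asserts that the iterates
converge to a stationary point. Their argument shows that successive differences tend
to zero and that cluster points are stationary. Convergence is then inferred from the
vanishing of the differences \cite[Corollary~3.3]{AH}. This inference needs
justification, because the stationary points of an eigenproblem can form a continuum,
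along which a sequence with vanishing steps could drift forever.

The contribution of this paper is a short proof of the full statement. Apart from
linear algebra and compactness, it uses only the Lagrange multiplier rule and the
optimality conditions of the convex subproblems. We review earlier arguments, and say
what we borrow from them, in Section~\ref{sec:prior}. The theorem is stated and proved
in Section~\ref{sec:main}, and other penalized eigenproblems are treated in
Section~\ref{sec:ext}.

\section{Convergence of the ADMM in the Nonconvex Setting}\label{sec:prior}

\subsection{Descent of a Merit Function}

Ames and Hong observe that, under their hypothesis, the $y$-iterates lie in the range
of $M$ and the multipliers are controlled by the $x$-iterates. We use both
observations. They then estimate the change in the augmented Lagrangian under each of
the three updates, and prove a lower bound separately. Themelis and Patrinos~\cite{TP}
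simplify this type of analysis by means of the Douglas--Rachford envelope
of~\cite{PSB}, which is the augmented Lagrangian evaluated in the middle of an
iteration, and they find the optimal range of penalty parameters. Our
Lemma~\ref{lem:descent} is a quadratic case of their sufficient decrease property
\cite[Theorem~4.1]{TP}, proved directly. The threshold $\beta>2\|A\|$ used below agrees
with theirs and is not new.

\subsection{Convergence of the Entire Sequence}

Li and Pong \cite[Theorem~3]{LP}, adapting \cite{ABS}, prove convergence of the entire
ADMM sequence for semialgebraic problems with a surjective constraint matrix, provided
that a cluster point exists. After restriction to the range of $M$, their method
completes the proof of the theorem of Ames and Hong. Together with the descent analysis
of \cite{TP}, this is the shortest earlier route that we know. It requires a bound on
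the subgradients of the merit function and, crucially, the theorem that nonsmooth
semialgebraic functions satisfy a Kurdyka--{\L}ojasiewicz (KL)
inequality~\cite{BDLS}, which draws on stratification theory.

For quadratics on a sphere or ball, KL inequalities have also been obtained by direct
analysis of the degenerate stationary points \cite{GLCY,JL}. Closest to our setting,
Chen, Pan, and Qi~\cite{CPQ} decompose the domain of a piecewise linear-quadratic
function into cells, classify the exponents ($0$, $1/2$, $2/3$, or $3/4$) on the
corresponding sections of the sphere, and deduce the KL property with exponent $3/4$.
They show that this exponent is sharp even for the sum of a quadratic form and a
piecewise affine function. Wu and Xia \cite[Theorem~1]{WX} show that the exponent $1/2$
holds at a global minimizer on a quadric if the kernel of the Hessian of the Lagrangian
is not tangent to the quadric. This transversality is related to the mechanism of our
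Lemma~\ref{lem:gap}.

Our proof never examines a degenerate point. We compare each iterate with a cluster
point that is \emph{far} from it. The chord joining the two is then uniformly
transversal to the sphere, so a single inner product controls the multiplier of the
norm constraint. This yields the inequality with exponent $1/2$ away from a finite set,
which is enough for convergence. We have not found this argument in the literature. Its
other ingredients are classical: sorting iterates by active set, as in Luo and
Tseng~\cite{LT} and in \cite{CPQ}; expanding the Lagrangian of a quadratic on the
sphere~\cite{MS}; {\L}ojasiewicz's telescoping and trapping argument, in the discrete
form of \cite{AMA,ABS}; and Ostrowski's observation that a sequence with vanishing
steps cannot keep moving between isolated cluster points~\cite{O}.

\section{An Elementary Analysis of the ADMM for Penalized Zero-Variance Discriminant
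Analysis}\label{sec:main}

We recall the algorithm in Section~\ref{sec:admm} and prove that it converges in
Section~\ref{sec:conv}.

\subsection{The Alternating Direction Method of Multipliers}\label{sec:admm}

Let $G(y)=\gamma\rho(y)$ if $\|y\|\le1$, and $G(y)=+\infty$ otherwise; this function is
closed and convex. The augmented Lagrangian of \eqref{eq:prob} is
\[
  L_\beta(x,y,z)=-\half x^TAx+G(y)+z^T(Mx-y)+\tfrac\beta2\|Mx-y\|^2 .
\]
As in \cite{AH}, a triple $(x,y,z)$ is a \emph{stationary point} of \eqref{eq:prob} if
$0\in\partial L_0(x,y,z)$, that is, if
\begin{equation}\label{eq:stat}
  z\in\partial G(y),\qquad M^Tz=Ax,\qquad Mx=y .
\end{equation}
From an arbitrary initial point $(x^0,y^0,z^0)$, the ADMM computes
\begin{align}
  y^{k+1}&=\argmin_{y\in\R^p}L_\beta(x^k,y,z^k),\label{eq:y}\\
  x^{k+1}&=\argmin_{x\in\R^d}L_\beta(x,y^{k+1},z^k),\label{eq:x}\\
  z^{k+1}&=z^k+\beta(Mx^{k+1}-y^{k+1}).\label{eq:z}
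\end{align}
Both subproblems are strongly convex if $\beta>\|A\|$. In view of \eqref{eq:z}, their
optimality conditions are
\begin{equation}\label{eq:opt}
  z^k+\beta(Mx^k-y^{k+1})\in\partial G(y^{k+1}),\qquad M^Tz^{k+1}=Ax^{k+1}.
\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}

Let $C$ be a matrix such that $[M,C]$ is a $p\times p$ orthogonal matrix.

\begin{theorem}\label{thm:main}
Suppose that $\beta>2\|A\|$ and that the iterates \eqref{eq:y}--\eqref{eq:z} satisfy
\begin{equation}\label{eq:hyp}
  C^T(z^{k+1}-z^k)=0\qquad\text{for all }k\ge0 .
\end{equation}
Then the entire sequence $\{(x^k,y^k,z^k)\}$ converges, and its limit is a stationary
point of \eqref{eq:prob}.
\end{theorem}

The statement in \cite[Theorem~3.1]{AH} assumes \eqref{eq:hyp} and
$\beta>\|A\|(\lambda_0^2+2)/\lambda_0^2$, where $\lambda_0$ is the least nonzero
eigenvalue of $MM^T$. Since $MM^T$ is an orthogonal projection, $\lambda_0=1$ and this
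bound reads $\beta>3\|A\|$. Theorem~\ref{thm:main} therefore contains that statement.
It also gives the two special cases singled out in \cite{AH}.

\begin{corollary}\label{cor:cases}
Let $\beta>2\|A\|$. If $d=p$, or if $[M,C]$ is a permutation matrix and $C^Tz^0=0$,
then the iterates converge to a stationary point of \eqref{eq:prob}.
\end{corollary}

\begin{proof}
In the first case \eqref{eq:hyp} is vacuous. In the second, suppose that $C^Tz^k=0$.
Setting the coordinates $C^Ty$ to zero does not increase $L_\beta(x^k,y,z^k)$, so the
unique minimizer satisfies $C^Ty^{k+1}=0$. Hence $C^Tz^{k+1}=0$, and \eqref{eq:hyp}
follows by induction.
\end{proof}

We now prove Theorem~\ref{thm:main}, and assume its hypotheses throughout. The first
lemma gives a decreasing merit function, the second bounds its distance from its limit
when the iterate is away from a finite set, and the third deduces convergence.

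By \eqref{eq:z} and \eqref{eq:hyp} we have $C^Ty^{k+1}=0$, so $y^{k+1}=Mu^k$ for some
$u^k\in\R^d$ with $\|u^k\|\le1$. The matrix $Q=\beta I+A$ is positive definite and
defines the norm $\|w\|_Q=\|Q^{1/2}w\|$. For $k\ge1$, put
\[
  F(u)=\gamma\rho(Mu)-\half u^TAu,\qquad
  r_k=\|x^k-u^k\|_Q,\qquad
  E_k=F(u^k)+\half r_k^2 .
\]
Substituting $M^Tz^k=Ax^k$ in the augmented Lagrangian gives
$L_\beta(x^k,Mu,z^k)=F(u)+\half\|x^k-u\|_Q^2$ whenever $\|u\|\le1$. It follows from
\eqref{eq:y} that
\begin{equation}\label{eq:prox}
  u^k\ \text{ minimizes }\ F(u)+\half\|x^k-u\|_Q^2\ \text{ over }\ \|u\|\le1,
\end{equation}
and the minimum value is $E_k$.

\begin{lemma}\label{lem:descent}
There is a constant $c>0$ such that, for all $k\ge1$,
\[
  E_{k+1}\le E_k-c\,r_k^2\qquad\text{and}\qquad\|x^{k+1}-x^k\|_Q\le2r_k .
\]
Moreover, $E_k$ decreases to a finite limit $E_*$, $r_k\to0$, and $F(u^k)\to E_*$.
\end{lemma}

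\begin{proof}
Multiplying \eqref{eq:z} by $M^T$ gives $A(x^{k+1}-x^k)=\beta(x^{k+1}-u^k)$, that is,
\[
  x^{k+1}-u^k=(\beta I-A)^{-1}A\,(u^k-x^k).
\]
The matrix on the right commutes with $Q^{1/2}$ and has norm at most
$\theta=\|A\|/(\beta-\|A\|)<1$. Hence $\|x^{k+1}-u^k\|_Q\le\theta r_k$, which implies
the second inequality. Using $u^k$ as a trial point in \eqref{eq:prox} at step $k+1$,
we obtain
\[
  E_{k+1}\le F(u^k)+\half\theta^2r_k^2=E_k-\half(1-\theta^2)r_k^2 .
\]
The remaining claims follow because $E_k\ge\min_{\|u\|\le1}F(u)>-\infty$.
\end{proof}

The next lemma takes the place of the KL theorem. Each $O(\cdot)$ estimate is asserted
for all sufficiently large $k$ in the indicated set, with a constant that may depend on
$\epsilon$ but not on $k$.

\begin{lemma}\label{lem:gap}
There is a nonempty finite set $Z\subset\R^d$ such that, for every $\epsilon>0$,
\[
  E_k-E_*=O(r_k^2)\qquad\text{for }k\in K_\epsilon:=\{k\ge1:\dist(x^k,Z)\ge\epsilon\}.
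\]
\end{lemma}

\begin{proof}
Sort the indices $k$ into finitely many classes, according to the sign vector of $Mu^k$
and to whether $\|u^k\|=1$ or $\|u^k\|<1$. Finite classes can be ignored, and each
infinite class will contribute one point to $Z$. Fix an infinite class, with sign
vector $s\in\{-1,0,1\}^p$, and restrict $k$ to it. Define
\[
  V=\{u:(Mu)_i=0\text{ whenever }s_i=0\},\qquad
  q(u)=\gamma\sum_{i=1}^p\sigma_is_i(Mu)_i-\half u^TAu,
\]
and let $P$ be the orthogonal projection onto the subspace $V$. We have $F=q$ on a
neighborhood of $u^k$ in $V$. The Lagrange multiplier rule, applied to \eqref{eq:prox}
within $V$, therefore gives
\begin{equation}\label{eq:lagr}
  P\nabla q(u^k)+\mu_ku^k=PQ(x^k-u^k)=O(r_k),
\end{equation}
where $\mu_k=0$ if $\|u^k\|<1$. In particular, $|\mu_k|=\|\mu_ku^k\|$ is bounded. Choose
any cluster point $(v,\mu)$ of $(u^k,\mu_k)$ along the class, and put $v$ in $Z$. Then
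\[
  v\in V,\qquad P\nabla q(v)+\mu v=0,\qquad q(v)=E_* .
\]

Let $H=P(\mu I-A)P$, $e^k=u^k-v\in V$, and $f_k=F(u^k)-E_*$. Then
\begin{equation}\label{eq:two}
  He^k+(\mu_k-\mu)u^k=O(r_k),\qquad 2f_k=(e^k)^THe^k .
\end{equation}
The first relation is \eqref{eq:lagr} minus the equation for $v$. The second is the
exact Taylor expansion of $q+\frac\mu2\|\cdot\|^2$ about $v$, together with
$\mu\|u^k\|^2=\mu\|v\|^2$; the latter holds because either $\mu=0$ or both vectors have
unit length.

Now suppose also that $k\in K_\epsilon$, so that $\epsilon/2\le\|e^k\|\le2$ for large
$k$. We claim that
\[
  \mu_k-\mu=O(r_k+|f_k|).
\]
If $\|u^k\|<1$ in our class, the left side is zero. Otherwise $u^k$ and $v$ are unit
vectors, so $(e^k)^Tu^k=\half\|e^k\|^2$. Taking the inner product of the first relation
in \eqref{eq:two} with $e^k$ gives
\[
  2f_k+\half(\mu_k-\mu)\|e^k\|^2=O(r_k),
\]
which proves the claim.

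By the claim and \eqref{eq:two}, $He^k=O(r_k+|f_k|)$. Writing $H^+$ for the
pseudoinverse of the symmetric matrix $H$, we conclude that
\[
  2f_k=(He^k)^TH^+(He^k)=O(r_k^2+f_k^2).
\]
Since $f_k\to0$, the term $f_k^2$ can be absorbed in the left side. Thus
$f_k=O(r_k^2)$, and $E_k-E_*=f_k+\half r_k^2=O(r_k^2)$.
\end{proof}

It remains to see that an estimate away from $Z$ is sufficient.

\begin{lemma}\label{lem:conv}
The sequence $\{x^k\}$ converges.
\end{lemma}

\begin{proof}
Suppose first that $\dist(x^k,Z)\to0$. Since $Z$ is finite and $x^{k+1}-x^k\to0$, the
point of $Z$ nearest to $x^k$ is eventually constant, and $x^k$ converges to it.

Otherwise, there is an $\epsilon>0$ such that $\dist(x^m,Z)\ge2\epsilon$ for infinitely
many $m$. Let $a_k=\sqrt{E_k-E_*}$, which decreases to zero. By Lemma~\ref{lem:gap},
there is a $\kappa>0$ with $a_k\le\kappa r_k$ for all large $k\in K_\epsilon$. For such
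$k$, Lemma~\ref{lem:descent} gives
\[
  c\,r_k^2\le a_k^2-a_{k+1}^2\le2\kappa r_k(a_k-a_{k+1}),
\]
so $c\,r_k\le2\kappa(a_k-a_{k+1})$; this is also true if $r_k=0$. The differences
$a_k-a_{k+1}$ are nonnegative and summable. Hence $r_k$, and with it
$\|x^{k+1}-x^k\|$, is summable over $K_\epsilon$. We may therefore choose $m\ge1$ with
\[
  \dist(x^m,Z)\ge2\epsilon\qquad\text{and}\qquad
  \sum_{k\in K_\epsilon,\ k\ge m}\|x^{k+1}-x^k\|<\epsilon .
\]
If $m,\dots,n$ all belong to $K_\epsilon$, then $\|x^{n+1}-x^m\|<\epsilon$, and so
$n+1\in K_\epsilon$. By induction, $K_\epsilon$ contains every $k\ge m$. Thus
$\sum_{k\ge m}\|x^{k+1}-x^k\|<\epsilon$, and $\{x^k\}$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar x=\lim x^k$. Since $r_k\to0$, we have $y^{k+1}=Mu^k\to\bar y:=M\bar x$. By
\eqref{eq:opt} and \eqref{eq:hyp},
\[
  z^k=MM^Tz^k+CC^Tz^k=MAx^k+CC^Tz^0\qquad(k\ge1),
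\]
so $z^k$ converges to some $\bar z$. The graph of $\partial G$ is closed, so letting
$k\to\infty$ in \eqref{eq:opt} gives $\bar z\in\partial G(\bar y)$ and
$M^T\bar z=A\bar x$. Hence $(\bar x,\bar y,\bar z)$ satisfies \eqref{eq:stat}.
\end{proof}

The bound on $\beta$ cannot be relaxed, in agreement with \cite{TP}. Take $d=p=1$,
$A=M=\sigma_1=1$, $\gamma=1/4$, $\beta=2$, and $x^0=z^0=3/4$. Then $y^{k+1}=1$ and
$x^{k+1}=z^{k+1}=2-x^k$ for all $k$, so $x^k$ alternates between $3/4$ and $5/4$.

\section{Extension to Sparse Principal Components and Polyhedral Penalties}
\label{sec:ext}

Given a sample covariance matrix $\Sigma$ and an orthogonal matrix $D$, a sparse leading
principal component may be sought by solving
\[
  \max_{w\in\R^p}\left\{\half w^T\Sigma w-\gamma\|Dw\|_1:\ \|w\|\le1\right\};
\]
see \cite[Section~4]{AH}. This is \eqref{eq:prob} with $A=\Sigma$, $M=D$, and all
$\sigma_i=1$. By Corollary~\ref{cor:cases}, the ADMM converges from every initial point
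when $\beta>2\|\Sigma\|$.

Theorem~\ref{thm:main} also holds when $\rho=\max_j\ell_j$ is the maximum of finitely
many linear forms, as is the fused lasso penalty. The specific form of $\rho$ was used
only at the start of the proof of Lemma~\ref{lem:gap}. There, replace the sign vector
with the active set $S=\{j:\ell_j(Mu^k)=\rho(Mu^k)\}$, let $V$ be the subspace on which
the forms $\ell_j(Mu)$, $j\in S$, agree, and take $q(u)=\gamma\ell_j(Mu)-\half u^TAu$
for any $j\in S$. Again $F=q$ near $u^k$ in $V$, and the rest of the proof is unchanged.

\section{Conclusions}

We have proved the convergence theorem of Ames and Hong for the entire sequence of
iterates, without semialgebraic geometry and without an analysis of degenerate
stationary points. Either the iterates approach a finite set, and converge because
their steps vanish, or they eventually stay away from it, and converge because their
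path has finite length. The argument gives no rate in the first case, for which finer
estimates such as those of \cite{CPQ} are the natural tool. Like the original theorem,
it does not address iterates that violate \eqref{eq:hyp}.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{AH} B. P. W. Ames and M. Hong.
Alternating direction method of multipliers for penalized zero-variance discriminant
analysis. \emph{Comput. Optim. Appl.}, 64:725--754, 2016. arXiv:1401.5492.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal
algorithms, forward-backward splitting, and regularized Gauss--Seidel methods.
\emph{Math. Program.}, 137:91--129, 2013.

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota.
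Clarke subgradients of stratifiable functions.
\emph{SIAM J. Optim.}, 18:556--572, 2007.

\bibitem{CPQ} Y. Chen, S. Pan, and A. Qi.
Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392, 2026.

\bibitem{GLCY} B. Gao, X. Liu, X. Chen, and Y. Yuan.
On the {\L}ojasiewicz exponent of the quadratic sphere constrained optimization
problem. arXiv:1611.08781, 2016.

\bibitem{JL} R. Jiang and X. Li.
H\"olderian error bounds and Kurdyka--{\L}ojasiewicz inequality for the trust region
subproblem. \emph{Math. Oper. Res.}, 47:3025--3050, 2022.

\bibitem{LP} G. Li and T. K. Pong.
Global convergence of splitting methods for nonconvex composite optimization.
\emph{SIAM J. Optim.}, 25:2434--2460, 2015. arXiv:1407.0753.

\bibitem{LT} Z.-Q. Luo and P. Tseng.
Error bound and convergence analysis of matrix splitting algorithms for the affine
variational inequality problem. \emph{SIAM J. Optim.}, 2:43--54, 1992.

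\bibitem{MS} J. J. Mor\'e and D. C. Sorensen.
Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.}, 4:553--572, 1983.

\bibitem{O} A. M. Ostrowski.
\emph{Solution of Equations and Systems of Equations}. Academic Press, second edition,
1966.

\bibitem{PSB} P. Patrinos, L. Stella, and A. Bemporad.
Douglas--Rachford splitting: complexity estimates and accelerated variants.
arXiv:1407.6723, 2014.

\bibitem{TP} A. Themelis and P. Patrinos.
Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence
results. \emph{SIAM J. Optim.}, 30:149--181, 2020. arXiv:1709.05747.

\bibitem{WX} S. Wu and Y. Xia.
Sharp gradient exponents for equality-constrained generalized trust-region subproblems.
arXiv:2612.36926, 2026.

\end{thebibliography}
\end{document}
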